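\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argminb}{argmin^{II}}
\DeclareMathOperator{\wargmin}{wargmin}

\title{Deciding Finite Dimensional Vectorization\\ of Set Optimization Problems}
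\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vectorization scheme of Eichfelder, Quintana and Rockt\"aschel replaces a set optimization problem by multiobjective problems with $p=1,2,\ldots$ slack vectors. We ask whether one can tell from the data if some $p$ recovers all solutions. For semialgebraic data the answer depends on the solution concept. For weakly minimal solutions the question is decidable, in every dimension and without convexity or regularity assumptions. Moreover, the instances with a positive answer form a semialgebraic subset of any semialgebraic family. For minimal solutions the question is undecidable, already for piecewise linear problems with two variables and two objectives.
\end{abstract}

\noindent{\small\textbf{Keywords:} set optimization, vectorization, semialgebraic sets, decidability}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C48, 14P10, 03B25}

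\section{Introduction}

In the set approach to set optimization, feasible points are compared through their whole image sets \cite{KTZ}. The scheme of \cite{EQR} avoids such comparisons. It keeps $p$ points of each image as slack vectors and minimizes them simultaneously. The resulting multiobjective problem only produces solutions of the set-valued problem, and its solution set grows with $p$. If some $p$ yields all weakly minimal solutions, the problem is said to have property (wFDVP). The analogous property for minimal solutions is called (mFDVP). These properties identify the problems that the scheme solves exactly, and so we ask:
\begin{quote}
\emph{Can one decide from the data of a problem whether \textup{(wFDVP)} or \textup{(mFDVP)} holds?}
\end{quote}
We consider data given by polynomial inequalities. Exactness for a \emph{fixed} $p$ can then be checked by quantifier elimination. This does not answer the question, because the required $p$ is not bounded in terms of the dimensions and of the number and degrees of the polynomials.

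\paragraph{Literature Review.}
Previous results give sufficient conditions. In \cite{EQR}, (wFDVP) is proved for finite feasible sets, for images with boundedly many minimal elements, for polytopal images with boundedly many vertices, and for convex problems. The same paper shows that (wFDVP) is dense with respect to the uniform Hausdorff distance, and it constructs a counterexample with infinitely many pieces. Corresponding conditions for the scheme of \cite{ER} are derived in \cite{EGQR}, and conditions for robust multiobjective problems in \cite{EQ}. We know of no earlier test for either property that is both necessary and sufficient, and of no discussion of their decidability.

Our tools come from real algebra, where the closest work concerns definable types. All types over $\R$ are definable \cite{MS}. Spaces of definable types over real closed fields, with or without a valuation, are described in \cite{CHY}. Their relation to directed families and curves is studied in \cite{AG,AGTW}. Our qualitative statements about \emph{individual} solutions, in Theorem~\ref{thm:main}~(i) and Corollary~\ref{cor:arc}, can also be extracted from these works. The new issue in (wFDVP) is that one $p$ has to serve all solutions. A decision procedure for Ramsey-type statements about arbitrarily long real sequences, which also exploits widely separated scales, is given in \cite{BM}.

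\paragraph{Contributions.}
Although the two properties are defined in the same way, the answers are opposite.
\begin{itemize}
\item \emph{Weakly minimal solutions.} Property (wFDVP) is decidable, and it is a semialgebraic condition on the coefficients of the problem. The set of all solutions that the scheme ever finds is also semialgebraic and computable (Theorem~\ref{thm:main}). This follows from a general result: one can decide whether all members of a semialgebraic family of semi-infinite systems have infeasible subsystems of uniformly bounded size (Theorem~\ref{thm:cover}). Examples show that (wFDVP) can fail on an open set of coefficients, and that its failure can be invisible on every algebraic hypersurface of the decision space.
\item \emph{Minimal solutions.} Property (mFDVP) is undecidable for Lipschitz, piecewise linear problems with two variables and two objectives, even if (wFDVP) holds with $p=1$ (Theorem~\ref{thm:undec}). For convex problems it is decidable (Proposition~\ref{prop:convex}).
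\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and collects the classical results that we use. Sections~\ref{sec:weak} and~\ref{sec:min} treat (wFDVP) and (mFDVP), respectively, and can be read independently. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[p]:=\{1,\ldots,p\}$ and $t_+:=\max\{t,0\}$. A \emph{formula} is a first-order formula built from polynomial equations and inequalities with integer coefficients. A set is \emph{semialgebraic} if it is defined by a formula in which some variables are fixed to real values. By the Tarski--Seidenberg theorem, one can compute for each formula a quantifier-free one that is equivalent to it in all real closed fields. In particular, passing to a real closed extension does not change the truth of a formula. We call this fact \emph{transfer}. We refer to \cite{BCR} for semialgebraic sets, and to \cite{Marker} for the compactness theorem and saturated models.

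\begin{Assumption}\label{ass}
The set $\Omega\subseteq\R^n$ is nonempty and closed, the mapping $F:\R^n\rightrightarrows\R^m$ has nonempty compact values on $\Omega$, and the cone $K\subseteq\R^m$ is closed, convex, pointed, and solid. The sets $\Omega$, $\gph F$, and $K$ are semialgebraic.
\end{Assumption}

We study the problem
\begin{equation}\label{sp}\tag{$\mathcal{SP}$}
\preceq^\ell_K\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in\Omega .
\end{equation}
A point $\bar x\in\Omega$ is \emph{weakly minimal} if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+\Int K$. It is \emph{type-two minimal} if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+(K\setminus\{0\})$. The sets of these points are $\wargmin\eqref{sp}$ and $\argminb\eqref{sp}$.

In a \emph{semialgebraic family} of problems, the formulas for $\Omega$, $\gph F$, and $K$ contain a parameter $\theta$. It ranges over a set $\Theta\subseteq\R^s$, also given by a formula, on which Assumption~\ref{ass} holds. These formulas are the input of our algorithms. A single problem with rational coefficients is the case $s=0$.

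The scheme of \cite{EQR} consists of the multiobjective problems
\begin{equation}\label{vp}\tag{$\mathcal{VP}_p$}
\preceq_{K^p}\text{-}\min\ (y^1,\ldots,y^p)\quad\text{s.t.}\quad y^1,\ldots,y^p\in F(x),\quad x\in\Omega .
\end{equation}
The $x$-components of their weakly minimal and minimal solutions form the sets $\wargmin_x\eqref{vp}$ and $\argmin_x\eqref{vp}$. These sets increase with $p$ and are contained in $\wargmin\eqref{sp}$ and $\argminb\eqref{sp}$, respectively \cite[Propositions 3.1 and 3.2]{EQR}.

\begin{Definition}[{\cite[Definition 4.1]{EQR}}]
Problem \eqref{sp} satisfies (wFDVP) if $\wargmin_x\eqref{vp}=\wargmin\eqref{sp}$ for some $p\in\N$. It satisfies (mFDVP) if $\argmin_x\eqref{vp}=\argminb\eqref{sp}$ for some $p\in\N$.
\end{Definition}

We abbreviate $W:=\wargmin\eqref{sp}$, $W_p:=\wargmin_x\eqref{vp}$, and $W_\infty:=\bigcup_{p\in\N}W_p$. For $\bar x\in\Omega$ we put $\tau(\bar x):=\inf\{p\mid \bar x\in W_p\}\in\N\cup\{\infty\}$. Thus, (wFDVP) means that $\tau$ is bounded on $W$. With
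\[
D(y):=\{x\in\Omega\mid y\in F(x)+\Int K\},
\]
the definition of weak minimality in \eqref{vp} reads
\begin{equation}\label{eq:weak}
\bar x\in W_p\iff\exists\,y^1,\ldots,y^p\in F(\bar x):\ D(y^1)\cap\cdots\cap D(y^p)=\emptyset .
\end{equation}
Similarly, $\bar x\in\argmin_x\eqref{vp}$ if and only if there is a nonempty set $Y\subseteq F(\bar x)$ with $|Y|\le p$ such that
\begin{equation}\label{eq:min}
\nexists\,x\in\Omega:\quad Y\subseteq F(x)+K\quad\text{and}\quad Y\cap\big(F(x)+(K\setminus\{0\})\big)\neq\emptyset .
\end{equation}

In our constructions the images are built from rotated graphs of functions. We write $\langle u,t\rangle:=(t+u,t-u)\in\R^2$. For $g:U\to\R$ with $U\subseteq\R$ we set $G(g):=\{\langle u,g(u)\rangle\mid u\in U\}$.

\begin{Lemma}\label{lem:graph}
Let $K=\R^2_+$, let $g:U\to\R$ be $\frac12$-Lipschitz, and let $u\in U$, $t\in\R$. Then $\langle u,t\rangle\in G(g)+K$ if and only if $g(u)\le t$. Moreover,
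\[
\langle u,t\rangle\in G(g)+(K\setminus\{0\})\iff g(u)<t\iff\langle u,t\rangle\in G(g)+\Int K .
\]
\end{Lemma}
\begin{proof}
The relation $\langle u,t\rangle\in\langle u',g(u')\rangle+K$ means $g(u')+|u-u'|\le t$. It implies $g(u)\le t-\frac12|u-u'|$, and hence $g(u)<t$ unless the two points coincide. For the converse implications take $u'=u$.
\end{proof}

Finally, we recall some facts on ordered fields, see \cite{EP,PC}. The \emph{natural valuation} $v$ of an ordered field maps its nonzero elements onto an ordered abelian group. It satisfies $v(ab)=v(a)+v(b)$, and $v(a)\ge v(b)$ holds if and only if $|a|\le r|b|$ for some $r\in\N$. One sets $v(0):=\infty$. For a field extension, the rational rank of the quotient of the value groups is at most the transcendence degree. A subgroup or subring is \emph{convex} if it contains $[-|c|,|c|]$ whenever it contains $c$. Subrings contain $1$.

For $k\ge0$, let $\Gamma:=\R^k$ be ordered lexicographically. The \emph{Hahn field} $H_k$ consists of the formal series $c=\sum_{\gamma\in\Gamma}c_\gamma t^\gamma$ with real coefficients and well-ordered support. The sign of $c$ is that of its first nonzero coefficient, and $v(c)$ is the corresponding exponent. In particular, $H_0=\R$.

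\begin{Proposition}[Hahn, Kaplansky; see \cite{Kap,PC}]\label{prop:hahn}
The field $H_k$ is real closed. Every real closed extension $E$ of $\R$ of transcendence degree at most $k$ has an embedding into $H_k$ that fixes $\R$.
\end{Proposition}

The second statement combines two classical theorems. By Kaplansky's theorem, $E$ embeds over $\R$ into the field of series with exponents in its own value group. This group has rational rank at most $k$, so it embeds into $\Gamma$ by Hahn's theorem.

\section{Weakly Minimal Solutions}\label{sec:weak}

By \eqref{eq:weak}, we have to understand when finitely many members of a semialgebraic family of sets have empty intersection. Fix a quantifier-free formula $\varphi(\theta,a,y,x)$, where $\theta$, $a$, $y$, and $x$ have $s$, $k$, $m$, and $n$ components. For $p\in\N$ consider the formula
\[
\chi_p(\theta,a):\qquad\forall\,y^1,\ldots,y^p\ \exists\,x:\ \varphi(\theta,a,y^1,x)\wedge\cdots\wedge\varphi(\theta,a,y^p,x).
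\]
For real $\theta$ and $a$, let $\tau_\varphi(\theta,a)\in\N\cup\{\infty\}$ be the infimum of all $p$ for which $\chi_p(\theta,a)$ is false.

We will see that $\tau_\varphi(\theta,\cdot)$ is unbounded exactly if a single point $a$ with coordinates in $H:=H_k$ satisfies all $\chi_p$. Over $H$, these infinitely many conditions can be replaced by one. That condition involves the convex subrings $O_0\subsetneq\cdots\subsetneq O_k=H$ given by
\[
O_j:=\{0\}\cup\{c\ne0\mid (v(c)_1,\ldots,v(c)_{k-j})\ge0\text{ lexicographically}\},
\]
which we eliminate afterwards. Note that $\R\subseteq O_0$. We also put $\mathfrak m_j:=\{0\}\cup\{c\neq0\mid 1/c\notin O_j\}$.

We need four lemmata. The first two are known, the second being a case of a lemma of Baur \cite{Baur}. We include their short proofs.

\begin{Lemma}\label{lem:convex}
\begin{enumerate}
\item The convex additive subgroups of $H$ are the sets $cO_j$ and $c\,\mathfrak m_j$ with $c\in H\setminus\{0\}$ and $0\le j\le k$.
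\item Every chain of cosets of convex additive subgroups of $H$ has nonempty intersection.
\end{enumerate}
\end{Lemma}
\begin{proof}
The convex subgroups are the sets $\{0\}\cup v^{-1}(\Delta)$, where $\Delta$ is an upper set of $\Gamma$.

(i) It suffices to show that $\Delta$ is defined by a lexicographic inequality $(\gamma_1,\ldots,\gamma_i)\ge\delta$ or $(\gamma_1,\ldots,\gamma_i)>\delta$, with $0\le i\le k$ and $\delta\in\R^i$. Here $i=0$ gives $\Gamma$ and $\emptyset$, which settles $k=0$. For $k\geq 1$, project $\Delta$ onto the first coordinate. If the projection is empty, all of $\R$, or an open half-line, then $\Delta$ is its preimage. Otherwise the projection is some $[\delta_1,\infty)$, and we apply induction on $k$ to the fiber of $\Delta$ over $\delta_1$.

(ii) A coset consists of all series with prescribed coefficients on the lower set $\Gamma\setminus\Delta$. In a chain these prescriptions are compatible. Use all of them, and set the remaining coefficients to zero. An infinite decreasing sequence in the resulting support would lie in one of the lower sets, which is impossible. Hence we obtain an element of $H$ that lies in all the cosets.
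\end{proof}

\begin{Lemma}\label{lem:basis}
Let $M\supseteq H$ be an ordered field and let $V\subseteq M$ be a finite dimensional $H$-subspace. Then $V$ has a basis of positive elements $b_1,\ldots,b_l$ with $v(b_i)-v(b_j)\notin\Gamma$ for all $i\ne j$.
\end{Lemma}
\begin{proof}
Suppose that $b_1,\ldots,b_l\in V$ are positive and have pairwise distinct values modulo $\Gamma$, where $l\ge0$. Then
\begin{equation}\label{eq:sep}
v\Big(\sum_i c_ib_i\Big)=\min_i v(c_ib_i)\qquad\text{for all }c_1,\ldots,c_l\in H,
\end{equation}
so they are linearly independent. Suppose that their span $V'$ misses some $z\in V$. For $u\in V'$ put
\[
B_u:=\{u'\in V'\mid v(z-u')\ge v(z-u)\}=\{u'\in V'\mid v(u'-u)\ge v(z-u)\}.
\]
By the first description, these sets form a chain. By the second description and \eqref{eq:sep}, each of them is, in coordinates, a product of cosets of convex subgroups. Lemma~\ref{lem:convex}~(ii) gives a common point $u^*$. Then $b:=z-u^*$ has the largest value in $z+V'$.

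If $v(b)=v(cb_i)$ for some $i$ and $c\in H$, then $b/(cb_i)$ is infinitely close to a real number $\rho$. This gives $v(b-\rho cb_i)>v(b)$, a contradiction. Hence we can append $b_{l+1}:=|b|$ and continue.
\end{proof}

Let $d$ bound the degrees in $x$ of the polynomials in $\varphi$, and put $N:=\binom{n+d}{n}$. A \emph{frame} consists of a number $l\in[N]$, polynomials $P_1,\ldots,P_N\in H[x]$ of degree at most $d$, and convex additive subgroups $I_{ij}\subseteq H$ for distinct $i,j\in[l]$. For $c\in I:=\prod_{i\ne j}I_{ij}$, let $Z(c)$ be the set of all $x\in H^n$ with
\begin{equation}\label{eq:Z}
\begin{gathered}
P_i(x)>0\quad (i\le l),\qquad P_i(x)=0\quad (i>l),\\
|c_{ij}|\,P_j(x)<P_i(x)\quad (i,j\le l,\ i\ne j).
\end{gathered}
\end{equation}
These sets are directed: finitely many of them all contain $Z(c)$, where $c\in I$ is the componentwise maximum of the absolute values of their parameters.

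\begin{Lemma}\label{lem:frame}
Let $\theta\in H^s$ and $a\in H^k$. Then $\chi_p(\theta,a)$ holds in $H$ for all $p\in\N$ if and only if there is a frame such that
\begin{enumerate}
\item $Z(c)\ne\emptyset$ for every $c\in I$, and
\item for every $y\in H^m$ there is $c\in I$ such that $\varphi(\theta,a,y,x)$ holds for all $x\in Z(c)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The conditions are sufficient because the sets $Z(c)$ are directed.

Conversely, suppose that all $\chi_p(\theta,a)$ hold. By the compactness theorem there are a real closed field $M\supseteq H$ and a point $\xi\in M^n$ such that $\varphi(\theta,a,y,\xi)$ holds for all $y\in H^m$. Consider the linear map $Q\mapsto Q(\xi)$ on the polynomials over $H$ of degree at most $d$. Choose a basis $b_1,\ldots,b_l$ of its image as in Lemma~\ref{lem:basis}, preimages $P_1,\ldots,P_l$, and a basis $P_{l+1},\ldots,P_N$ of its kernel. Put
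\[
I_{ij}:=\{c\in H\mid v(cb_j)>v(b_i)\}.
\]
Then $\xi$ satisfies \eqref{eq:Z} for every $c\in I$, and (i) follows by transfer.

For (ii), let $Q=\sum_{i=1}^N\lambda_iP_i$ be any polynomial over $H$ of degree at most $d$. We claim that $Q$ has the sign of $Q(\xi)$ on some $Z(c)$. If $\lambda_1=\cdots=\lambda_l=0$, then $Q$ vanishes at $\xi$ and on every $Z(c)$. Otherwise, exactly one $i\in[l]$ minimizes $v(\lambda_ib_i)$. Then $c_{ij}:=N\lambda_j/\lambda_i$ belongs to $I_{ij}$ for all $j\in[l]\setminus\{i\}$. Set the other components of $c$ to zero. At $\xi$ and on $Z(c)$ we now have $|\lambda_j|P_j<|\lambda_i|P_i/N$ for all $j\neq i$. Hence $Q$ has the sign of $\lambda_i$ at all these points, which proves the claim.

Given $y\in H^m$, apply the claim to the finitely many polynomials in $\varphi(\theta,a,y,\cdot)$. By directedness, there is one set $Z(c)$ on which they all have the same signs as at $\xi$. This proves (ii).
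\end{proof}

An \emph{extended formula} is a formula that may also use the predicates ``$\,\cdot\in O_j$'' for $0\le j\le k$. The next lemma removes these predicates. For a single proper convex subring it follows from \cite{CD}. We adapt the embedding argument of \cite{DL} to a chain of subrings.

\begin{Lemma}\label{lem:elim}
For every extended formula $\sigma(\theta)$ one can compute a quantifier-free formula $\sigma'(\theta)$ such that, for all $\theta\in\R^s$, $\sigma(\theta)$ holds in $H$ if and only if $\sigma'(\theta)$ holds in $\R$.
\end{Lemma}
\begin{proof}
Let $T$ be the theory of real closed fields with convex subrings $O_0\subsetneq\cdots\subsetneq O_k$, where $O_k$ is the whole field. Let $M$ and $M'$ be $\aleph_1$-saturated models of $T$. Call an isomorphism $\iota:E\to E'$ between countable real closed subfields of $M$ and $M'$ \emph{admissible} if it preserves membership and nonmembership in each $O_j$.

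Let $\iota$ be admissible, let $z\in M\setminus E$, and let $E_1$ be the real closure of $E(z)$ in $M$. We show that $\iota$ has an admissible extension to $E_1$. Recall that $\iota$ extends to an isomorphism of ordered fields with $z\mapsto z'$ whenever $z'$ realizes over $E'$ the image of the cut of $z$ over $E$. We say that $\zeta\in M$ \emph{fills the $j$-th gap} if it is larger than all elements of $E\cap O_j$ and smaller than all positive elements of $E\setminus O_j$.

\emph{Case 1: no element of $E_1$ fills a gap.} Choose $z'$ by saturation and extend $\iota$. For each positive $u\in E_1$ and each $j$, either $u\le c$ for some $c\in E\cap O_j$, or $u\ge c$ for some positive $c\in E\setminus O_j$. These inequalities decide whether $u\in O_j$, and they are preserved. Hence the extension is admissible.

\emph{Case 2: some $\zeta\in E_1$ fills the $j$-th gap.} Then $\zeta\notin E$, so $E_1$ is also the real closure of $E(\zeta)$. Put $O:=E\cap O_j$. Let $i$ be the index with $\zeta\in O_i\setminus O_{i-1}$, where $O_{-1}:=\emptyset$. We look for $\zeta'\in M'$ that fills the $j$-th gap of $E'$ and lies in $O_i\setminus O_{i-1}$.

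By saturation, it suffices to find an element of $O_i\setminus O_{i-1}$ in each interval $(\iota b,\iota c)$ with $b\in E$, $c\in E\cup\{\infty\}$, and $1\le b<\zeta<c$. Here $b\in O_i$ and $c\notin O_{i-1}$. If $b\notin O_{i-1}$, take $2\iota b$. If $c\in O_i$, take $\iota c/2$. In the remaining case, every positive element of $O_i\setminus O_{i-1}$ lies in the interval. Thus $\zeta'$ exists, and we extend $\iota$ by $\zeta\mapsto\zeta'$.

To check admissibility, note that $\zeta^q$ fills the same gap for every rational $q>0$. Therefore $v(\zeta^q)$ is not the value of an element of $E$, and the nonzero terms of a polynomial in $\zeta$ over $E$ have distinct values. Since $E_1$ is algebraic over $E(\zeta)$, every $u\in E_1$ with $u\ge1$ satisfies $v(u)=v(c\zeta^q)$ for some positive $c\in E$ and some $q\in\Q$. We claim that
\begin{equation}\label{eq:sandwich}
w^{1/r}/r\le u\le rw^r\qquad\text{for some }r\in\N\text{ and }w\in E\cup\{\zeta\}\text{ with }w\ge1 .
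\end{equation}
If $c\notin O$, then $c^{1/2}<c\zeta^q<c^2$, and we take $w:=c$. If $1/c\notin O$, or if $c\in O$ and $q<0$, then $c\zeta^q$ is infinitesimal, which contradicts $u\ge1$. It remains to consider $c,1/c\in O$ and $q\ge0$. For $q=0$ take $w:=\max\{c,1\}$. For $q>0$ we have $\zeta^{q/2}<c\zeta^q<\zeta^{2q}$, and we take $w:=\zeta$.

By \eqref{eq:sandwich}, $u$ and $w$ lie in the same convex subrings, and so do $\iota u$ and $\iota w$. As $w$ and $\iota w$ satisfy the same predicates, the extension is admissible.

By symmetry, the admissible maps form a back-and-forth system. Hence they preserve all extended formulas. Now regard $\theta$ as a tuple of constants. Let $T'$ consist of $T$ and the axioms
\[
Q(\theta)\ne0\ \Longrightarrow\ P(\theta)/Q(\theta)\in O_0\qquad(P,Q\text{ integer polynomials}).
\]
In a model of $T'$, the real closure of $\Q(\theta)$ lies in $O_0$, since its elements are bounded by elements of $\Q(\theta)$. Suppose that $\theta$ satisfies the same quantifier-free formulas in two models of $T'$. Then the two real closures are isomorphic, and the isomorphism is admissible after passing to saturated elementary extensions. So the two models agree on $\sigma$.

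By the compactness theorem, $T'$ therefore proves $\sigma\leftrightarrow\sigma'$ for some quantifier-free formula $\sigma'$ without the predicates $O_j$. We find such a formula by enumerating all proofs from $T'$. Finally, $H$ is a model of $T'$ for every real $\theta$, and the statement follows.
\end{proof}

We now combine these lemmata.

\begin{Theorem}\label{thm:cover}
The set
\[
\Big\{\theta\in\R^s\ \Big|\ \sup_{a\in\R^k}\tau_\varphi(\theta,a)<\infty\Big\}
\]
is semialgebraic, and a quantifier-free formula for it can be computed from $\varphi$.
\end{Theorem}
\begin{proof}
Fix $\theta\in\R^s$. The supremum is infinite if and only if $\exists a\,\chi_p(\theta,a)$ holds in $\R$ for every $p$. We claim that this is equivalent to
\begin{equation}\label{eq:one}
\exists\,a\in H^k\ \ \forall\,p\in\N:\quad\chi_p(\theta,a)\text{ holds in }H .
\end{equation}
If \eqref{eq:one} holds, then the supremum is infinite by transfer. Conversely, let it be infinite. Since $\chi_{p+1}$ implies $\chi_p$, the compactness theorem gives a point $a$, in some real closed extension of $\R$, that satisfies all $\chi_p(\theta,a)$. The real closure of $\R(a)$ has transcendence degree at most $k$. Proposition~\ref{prop:hahn} and transfer now give \eqref{eq:one}.

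By Lemma~\ref{lem:frame}, \eqref{eq:one} holds if and only if there are $a\in H^k$ and a frame with properties (i) and (ii) of that lemma. The polynomials of a frame are described by $N^2$ elements of $H$. By Lemma~\ref{lem:convex}~(i), each of its subgroups is described by one element of $H$ and one of $2(k+1)$ discrete choices. Taking the disjunction over $l$ and over these choices, we express \eqref{eq:one} by an extended formula $\sigma(\theta)$ that is computable from $\varphi$. It remains to apply Lemma~\ref{lem:elim} and to negate.
\end{proof}

This gives our first main result.

\begin{Theorem}\label{thm:main}
For every semialgebraic family of problems \eqref{sp}, the following sets are semialgebraic, and quantifier-free formulas for them can be computed:
\begin{enumerate}
\item the set of pairs $(\theta,\bar x)$ with $\theta\in\Theta$ and $\bar x\in\bigcup_{p\in\N}\wargmin_x\eqref{vp}$;
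\item the set of $\theta\in\Theta$ for which \eqref{sp} satisfies \textup{(wFDVP)}.
\end{enumerate}
In particular, there is an algorithm that decides \textup{(wFDVP)} for problems with rational coefficients and, if it holds, returns the least suitable $p$.
\end{Theorem}
\begin{proof}
The sets $W$ and $D(y)$ are defined by formulas, uniformly in $\theta$. Let $\varphi(\theta,a,y,x)$ be a quantifier-free formula equivalent to
\[
\theta\in\Theta\ \wedge\ a\in W\ \wedge\ \big(y\notin F(a)\ \vee\ x\in D(y)\big).
\]
Let $\theta\in\Theta$. By \eqref{eq:weak}, we have $\tau_\varphi(\theta,a)=\tau(a)$ for $a\in W$, while $\tau_\varphi(\theta,a)=1$ for $a\notin W$. Thus, Theorem~\ref{thm:cover} with $k=n$ gives (ii). For (i), regard $(\theta,a)$ as the parameter, apply the theorem with $k=0$, and add the conditions $\theta\in\Theta$ and $a\in W$. Once (wFDVP) is known to hold, the least $p$ is found by testing $W_p=W$ for $p=1,2,\ldots$ with quantifier elimination.
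\end{proof}

Theorem~\ref{thm:cover} also shows how the number of slack vectors behaves when it is not bounded.

\begin{Corollary}
The set $W_\infty$ can be partitioned into at most $n+1$ semialgebraic sets such that every compact subset of one of them is contained in a single $W_p$.
\end{Corollary}
\begin{proof}
Let $A\subseteq W_\infty$ be nonempty and semialgebraic. Let $A'$ be the set of points of $A$ at which $\tau|_A$ is not locally bounded. Apply Theorem~\ref{thm:cover} with $a$ restricted to the intersection of $A$ and a ball, whose center and radius are parameters. This shows that $A'$ is semialgebraic.

Suppose that $\dim A'=\dim A$. The countably many semialgebraic sets $A'\cap W_p$ cover $A'$, so one of them has dimension $\dim A$ by Baire's theorem. It then has an interior point relative to $A$, contrary to the definition of $A'$. Hence $\dim A'<\dim A$. Now start with $A:=W_\infty$, split off $A\setminus A'$, and repeat with $A'$.
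\end{proof}

The solutions that the scheme never finds have a simple description: their images are dominated point by point, but not uniformly, along an arc.

\begin{Corollary}\label{cor:arc}
A point $\bar x\in\Omega$ lies outside $W_\infty$ if and only if there is a continuous semialgebraic arc $\gamma:(0,1)\to\Omega$ such that
\[
\forall\,y\in F(\bar x)\ \ \exists\,t_0\in(0,1)\ \ \forall\,t\in(0,t_0):\quad y\in F(\gamma(t))+\Int K .
\]
\end{Corollary}
\begin{proof}
The condition is sufficient by \eqref{eq:weak}. For necessity, apply Lemma~\ref{lem:frame} with $k=0$ to the condition $x\in\Omega\wedge(y\notin F(\bar x)\vee x\in D(y))$. Each $I_{ij}$ is $\{0\}$ or $\R$. Put $c_{ij}(t):=0$ or $c_{ij}(t):=1/t$ accordingly, and take a semialgebraic selection $\gamma(t)\in Z(c(t))$. For every $c\in I$ we have $\gamma(t)\in Z(c)$ if $t$ is small. Thus, near $0$ the map $\gamma$ takes values in $\Omega$ and has the stated property. It is also continuous near $0$, so it remains to rescale $t$.
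\end{proof}

The next example shows that the density result \cite[Theorem 4.2]{EQR} does not carry over to the coefficient space of a semialgebraic family.

\begin{Example}
Let $\Omega:=[-1,1]\cup[2,4]$, $U:=[-2,2]$, $K:=\R^2_+$, and $F(x):=G(f(x,\cdot)/20)$. Here $f$ is a quadratic polynomial on each component of $\Omega\times U$. We claim that (wFDVP) fails whenever the coefficients of $f$ are close to those of
\[
f^0(x,u):=\begin{cases}\frac12x^2-(u-x)^2&\text{if }x\in[-1,1],\\ (x-3)(1+2u)&\text{if }x\in[2,4].\end{cases}
\]
By Lemma~\ref{lem:graph}, the point of $F(\bar x)$ with index $u$ lies in $F(x)+\Int K$ exactly if $f(x,u)<f(\bar x,u)$.

For $|\delta|\le\frac1{10}$ and $x\in[-1,1]$, put $g_\delta(x,u):=f(x,u)-f(3+\delta,u)$. If $f=f^0$, then $g_\delta$ is strictly concave in each variable separately, and it is maximized over $u$ at $u=x-\delta$. This maximum is strictly convex in $x$, and its least value $-\delta-\delta^2$ is attained at $x=2\delta$. For nearby $f$, the concavity and convexity persist, the optimizers remain interior, and the least value still changes sign with $\delta$. So for some $\delta$ we have $\min_x\max_u g_\delta=0$, attained at an interior critical point $(x^*,u^*)$ of $g_\delta$.

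The point $\bar x:=3+\delta$ is weakly minimal. Indeed, $\max_u g_\delta(x,u)\ge0$ on $[-1,1]$, while on $[2,4]$ the function $f(\cdot,2)$ increases and $f(\cdot,-2)$ decreases. On the other hand, $g_\delta(x^*,u)<0$ for $u\ne u^*$, and $g_\delta(x,u^*)<0$ for $x\ne x^*$. Corollary~\ref{cor:arc}, applied to a segment ending at $x^*$, gives $\bar x\notin W_\infty$.
\end{Example}

In view of Corollary~\ref{cor:arc}, one might hope to detect the unboundedness of $\tau$ along a semialgebraic curve of solutions. This is impossible in general.

\begin{Example}
Let $K:=\R^2_+$, $a_0:=\frac14$, $C:=[0,\frac14]^n$, and $A:=\{a\in\R^n\mid a_0\ge a_1\ge\cdots\ge a_n\ge0\}$. With $\mathbf 1:=(1,\ldots,1)$, put $\Omega:=A\cup(\mathbf 1+C)$. For $a\in A$ and $x\in C$, let $(Y_i(a),J_i(x))$, $i\in[3n+1]$, enumerate the pair $(\{a_n\},\{0\})$ and the pairs
\[
\big([0,\tfrac14],\,[x_j^2,x_j]\big),\qquad\big(\{a_j\},\,[x_j,\tfrac14]\big),\qquad\big(\{a_{j-1}\},\,[0,x_j]\big)\qquad(j\in[n]).
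\]
Define $g_x(0):=0$ and $g_x(i+u):=-\frac12\dist(u,J_i(x))$ for $u\in[0,\frac14]$. Set
\[
F(a):=\{\langle i+u,0\rangle\mid i\in[3n+1],\ u\in Y_i(a)\},\qquad F(\mathbf 1+x):=G(g_x).
\]
Since $D(\langle0,0\rangle)=\emptyset$, we have $\tau=1$ on $\mathbf 1+C$. By Lemma~\ref{lem:graph}, $D(\langle i+u,0\rangle)$ consists of the points $\mathbf 1+x$ with $u\notin J_i(x)$. Hence $\tau(a)=1$ if $a_n=0$.

If $a_n>0$, then $\tau(a)$ is the least number of sets of the forms $\{u\le x_j\le\sqrt u\}$, $\{x_j\le a_j\}$, and $\{x_j\ge a_{j-1}\}$ that cover $C$. Such sets cover $C$ only if those belonging to one coordinate $j$ already do so. In the variable $\log_2\ln(1/x_j)$, every interval $[u,\sqrt u]$ with $u>0$ has length one. Therefore,
\[
L(a)\le\tau(a)\le L(a)+3,\qquad\text{where}\quad L(a):=\min_{j\in[n]}\log_2\frac{\ln a_j}{\ln a_{j-1}} .
\]
So $W_\infty=W=\Omega$, but (wFDVP) fails.

Along any sequence with $\tau(a)\to\infty$, all $n$ quotients $\ln a_j/\ln a_{j-1}$ tend to infinity. Then the ratio of any two distinct monomials in $a$ tends to $0$ or $\infty$, so a nonzero polynomial eventually does not vanish. Consequently, \emph{$\tau$ is bounded on the intersection of $\Omega$ with any algebraic hypersurface}. Moreover, a point as in \eqref{eq:one} must satisfy $0<a_j<a_{j-1}^r$ for all $j\in[n]$ and $r\in\N$. Thus, all $n$ scales of infinitesimals in $H_n$ are needed.
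\end{Example}

\section{Minimal Solutions}\label{sec:min}

Condition \eqref{eq:min} differs from \eqref{eq:weak} in one important respect: it can be destroyed by enlarging $Y$. A new slack vector may allow an improvement that has to be prevented by yet another one. We use this effect to make the slack vectors trace a computation.

\begin{Definition}
A \emph{rule system} has finitely many states, including two special states $\mathsf{in}$ and $\mathsf{ok}$, and finitely many rules
\begin{equation}\label{eq:rule}
q\to(q_1,\lambda_1)\vee\cdots\vee(q_l,\lambda_l)
\end{equation}
with states $q,q_1,\ldots,q_l$ and positive rationals $\lambda_1,\ldots,\lambda_l$. Its set $U$ of \emph{positions} consists of $(\mathsf{in},1)$, $(\mathsf{ok},1)$, and all pairs $(q,u)$ with a nonspecial state $q$ and $u\in[0,1]$. A set $Y\subseteq U$ \emph{obeys} \eqref{eq:rule} if $(q,u)\in Y$ implies $(q_j,\lambda_ju)\in Y$ for some $j\in[l]$. It is \emph{stable} if it contains $(\mathsf{in},1)$ and obeys all rules.
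\end{Definition}

A two-counter machine is a finite list of labeled instructions acting on two nonnegative integer counters, which we index by $\pi\in\{2,3\}$. The instructions have the following forms:
\begin{itemize}
\item increase counter $\pi$ and go to $\ell'$;
\item if counter $\pi$ is zero go to $\ell'$, otherwise decrease it and go to $\ell''$;
\item halt.
\end{itemize}
It is undecidable whether such a machine halts when started at its first label $\ell_0$ with empty counters \cite{Minsky}. The encoding of counters by prime powers below is also taken from \cite{Minsky}.

\begin{Lemma}\label{lem:rules}
From a two-counter machine one can compute a rule system that has a finite stable set if and only if the machine halts. In each of its rules, the states $q,q_1,\ldots,q_l$ are pairwise distinct.
\end{Lemma}
\begin{proof}
If the machine is at label $\ell$ at time $t$, with counter values $\alpha$ and $\beta$, we encode this by the position $(\ell,2^{-\alpha}3^{-\beta}5^{-t})$. Put $\Pi_0:=\{2,3,5\}$. The nonspecial states are the labels $\ell$, copies $\hat\ell$ of the labels, and a state $\mathsf v_\Pi$ for each $\Pi\subseteq\Pi_0$. For all $\ell$ and $\Pi$ we take the rules
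\[
\mathsf{in}\to(\ell_0,1),\qquad\ell\to(\mathsf v_{\Pi_0},1),\qquad\mathsf v_\Pi\to(\mathsf{ok},1)\vee\bigvee_{\pi\in\Pi}(\mathsf v_\Pi,\pi).
\]
For an increment at label $\ell$ we add $\ell\to(\ell',\frac1{5\pi})$. For a zero test we add
\[
\ell\to(\hat\ell,1)\vee(\ell'',\tfrac\pi5),\qquad\hat\ell\to(\mathsf v_{\Pi_0\setminus\{\pi\}},1),\qquad\hat\ell\to(\ell',\tfrac15).
\]

Let $Y$ be stable. If $(\mathsf v_\Pi,u)\in Y$ and $u>0$, then $1/u$ is a product of primes in $\Pi$. Indeed, $u$ can be multiplied by primes only finitely often within $[0,1]$, and the only way to stop is at $(\mathsf{ok},1)$.

Now suppose that $Y$ contains the code $(\ell,u)$ of a configuration at a zero test. If the counter is zero, then $5/(\pi u)$ is not an integer, so $(\ell'',\pi u/5)\notin Y$. If it is nonzero, then $\pi$ divides $1/u$, so $(\hat\ell,u)\notin Y$. In both cases the rules force the code of the next configuration into $Y$. By induction, $Y$ contains the codes of the whole run. They are pairwise distinct because of the factor $5^{-t}$. Hence $Y$ can only be finite if the machine halts.

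Conversely, suppose that it halts. Take the two special positions, the codes of the run, and the positions $(\hat\ell,u)$ for the tests with outcome zero. For each required position $(\mathsf v_\Pi,u)$, add a finite chain of multiplications leading from it to $(\mathsf v_\Pi,1)$. The result is a finite stable set.

Finally, replace each alternative $(q_j,\lambda_j)$ of each rule by $(q^*,1)$, with a new state $q^*$ and a new rule $q^*\to(q_j,\lambda_j)$. This makes the states in every rule distinct and does not affect the existence of a finite stable set.
\end{proof}

We can now prove our second main result.

\begin{Theorem}\label{thm:undec}
There is no algorithm that decides \textup{(mFDVP)}. This remains true for the class of problems with $n=m=2$ and $K=\R^2_+$ in which
\begin{enumerate}
\item $\Omega$ is a rectangle with integer vertices,
\item $\gph F$ is a finite union of rational polytopes, and $F$ is Lipschitz on $\Omega$ with respect to the Hausdorff distance,
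\item \textup{(wFDVP)} holds with $p=1$.
\end{enumerate}
Among the problems of this class that satisfy \textup{(mFDVP)}, the least suitable $p$ is not bounded by any computable function of the input length.
\end{Theorem}
\begin{proof}
Take a rule system from Lemma~\ref{lem:rules} and number its rules by $1,\ldots,R$. Assign distinct integers $\nu(q)\ge2$ to the states, and identify the position $(q,u)$ with $2\nu(q)+u$. Then $U$ is a compact subset of $[4,\infty)$, and positions with different states have distance at least one.

\emph{Step 1: the problem.} Put $\Omega:=[-1,3R+2]\times[0,1]$. We divide $\Omega$ into strips by writing $x=(3i+z,r)$ with $i\in\{0,\ldots,R\}$ and $z\in[-1,2]$. Set
\[
\rho:=\min\{r,\,1-r,\,z+1,\,2-z\}\in[0,\tfrac12].
\]
We define $h_x:U\to\R$ as follows. For $i=0$, let $h_x(\mathsf{in},1):=\rho$, and let $h_x:=-\rho$ at all other positions. For $i\ge1$, with \eqref{eq:rule} being the $i$-th rule, let
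\[
h_x(q,u):=-\big(\rho-|u-z|\big)_+,\qquad h_x(q_j,u):=\big(\rho-|u/\lambda_j-z|\big)_+\quad(j\in[l]),
\]
and let $h_x:=0$ on all other states. On the boundary of each strip we have $\rho=0$ and $h_x=0$. Hence $h$ is well defined, continuous, and piecewise linear on $\Omega\times U$.

Let $\eta$ be half the minimum of $1$ and all factors $\lambda_j$ in the system. Then $\eta h_x$ is $\frac12$-Lipschitz on $U$, and $|\eta h_x|\le\frac14$. Define
\[
F(x):=G(\eta h_x)\cup\{(r,-r),\,(-1,1-r)\}\qquad(x\in\Omega),
\]
and $F(x):=\emptyset$ otherwise. Properties (i) and (ii) are clear. We call the two extra points \emph{markers}. They lie in $[-1,1]^2$, whereas $G(\eta h_x)\subseteq(1,\infty)\times(-\infty,-1)$. Thus, no marker is comparable with a point of any $G(\eta h_x)$.

\emph{Step 2: the solutions.} For $r>0$, the marker $(r,-r)$ is a minimal element of $\bigcup_{x'\in\Omega}F(x')$. Hence $x\in\argmin_x(\mathcal{VP}_1)$. All points with $r=0$ have the same image
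\[
F_0:=\{\langle u,0\rangle\mid u\in U\}\cup\{(0,0),\,(-1,1)\}.
\]
The marker $(0,0)$ is a weakly minimal element of the union of all images, and (iii) follows.

The points with $r=0$ are also type-two minimal. Indeed, $(0,0)\in F(x)+(K\setminus\{0\})$ requires $r=1$. But then $h_x=0$, and no point $\langle u,0\rangle$ of $F_0$ lies in $F(x)+(K\setminus\{0\})$. Therefore $\argminb\eqref{sp}=\Omega$. So (mFDVP) holds if and only if some nonempty finite set $Y\subseteq F_0$ satisfies \eqref{eq:min}.

\emph{Step 3: these sets $Y$ are exactly the finite stable sets.} For $r=1$ we have $F_0\subseteq F(x)+K$, and both markers of $F_0$ lie in $(-1,0)+(K\setminus\{0\})$. Hence a set $Y$ satisfying \eqref{eq:min} contains no marker, and we may regard it as a subset of $U$. By Lemma~\ref{lem:graph}, condition \eqref{eq:min} for a nonempty finite set $Y\subseteq U$ says that
\begin{equation}\label{eq:h}
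\text{if }h_x<0\text{ somewhere on }Y,\text{ then }h_x>0\text{ somewhere on }Y,
\end{equation}
for every $x\in\Omega$. Statement \eqref{eq:h} holds throughout strip $0$ if and only if $(\mathsf{in},1)\in Y$.

We claim that it holds throughout strip $i\ge1$ if and only if $Y$ obeys the $i$-th rule. Suppose that $Y$ obeys this rule and that $h_x(q,u)<0$ for some $(q,u)\in Y$. Then some $(q_j,\lambda_ju)$ belongs to $Y$, and $h_x(q_j,\lambda_ju)=-h_x(q,u)>0$. Conversely, suppose that the rule is violated at $(q,u)\in Y$. Then the finitely many numbers $|u'/\lambda_j-u|$ with $j\in[l]$ and $(q_j,u')\in Y$ are positive. Take $z:=u$, and take $r\in(0,\frac12)$ smaller than all these numbers. Then $h_x\le0$ on $Y$ and $h_x(q,u)=-r$, so \eqref{eq:h} fails. This proves the claim.

By Lemma~\ref{lem:rules}, (mFDVP) thus holds if and only if the machine halts. Finally, a computable bound on the least $p$ would decide (mFDVP), because exactness for a fixed $p$ is decidable.
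\end{proof}

The number of objectives in Theorem~\ref{thm:undec} is optimal, since for $m=1$ both properties always hold with $p=1$. Nonconvexity is also essential, as our last result shows. It is in the spirit of the Helly-type reductions of the number of convex objectives in \cite{Ward}.

\begin{Proposition}\label{prop:convex}
Suppose that $\Omega$ and $\gph F$ are convex. Then $\argmin_x\eqref{vp}\subseteq\argmin_x(\mathcal{VP}_{n+1})$ for all $p\in\N$. Hence \textup{(mFDVP)} holds if and only if it holds with $p=n+1$, and it is decidable for this class.
\end{Proposition}
\begin{proof}
Let $\bar x\in\Omega$, and let the nonempty finite set $Y\subseteq F(\bar x)$ satisfy \eqref{eq:min}. For $J\subseteq Y$ put
\begin{align*}
L(J)&:=\{x\in\Omega\mid J\subseteq F(x)+K\},\\
B(J)&:=\{x\in L(J)\mid J\cap(F(x)+(K\setminus\{0\}))\ne\emptyset\}.
\end{align*}
The set $L(J)$ is convex and contains $\bar x$. Since $K$ is pointed, a convex combination of points of $L(J)$ lies in $B(J)$ if it gives positive weight to a point of $B(J)$. Moreover, $J$ satisfies \eqref{eq:min} exactly if $B(J)=\emptyset$.

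Let $Y_1\subseteq Y$ be a singleton. As long as $B(Y_t)\ne\emptyset$, choose an inclusion-minimal set $J_t\subseteq Y\setminus Y_t$ with
\begin{equation}\label{eq:block}
B(Y_t)\cap L(J_t)=\emptyset,
\end{equation}
and put $Y_{t+1}:=Y_t\cup J_t$. Such a set exists because $B(Y)=\emptyset$. By minimality, for each $y\in J_t$ there is a point $x^y\in B(Y_t)\cap L(J_t\setminus\{y\})$. The process ends with a set $Y^*$ satisfying \eqref{eq:min}, and it suffices to show that $|Y^*|\le n+1$.

The points $x^y$ and $\bar x$ form a family with $|Y^*|$ members. If $|Y^*|\ge n+2$, Radon's theorem gives a point $z$ that is a convex combination, with positive weights, of each of two disjoint subfamilies. Let $t$ be the least index for which a point $x^y$ with $y\in J_t$ is used. All used points lie in $L(Y_t)$ and one lies in $B(Y_t)$, so $z\in B(Y_t)$. For each $y\in J_t$, all used points other than $x^y$ lie in $L(\{y\})$, and one of the two subfamilies avoids $x^y$. Hence $z\in L(J_t)$, which contradicts \eqref{eq:block}.
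\end{proof}

\section{Conclusions}\label{sec:concl}

For semialgebraic set optimization problems, one can determine in advance whether the vectorization scheme is exact for weakly minimal solutions, and which of these solutions it misses. For minimal solutions there is no test for exactness, even for piecewise linear data in the plane.

We prove no complexity bound for our decision procedure, since Lemma~\ref{lem:elim} relies on a search for proofs. Determining the complexity of (wFDVP) is thus a natural next step. We also leave open whether (mFDVP) is decidable for problems with one variable, or for problems with convex values and a nonconvex graph.

\end{document}
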